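# Minimax rates for location-shift quantile regression when logistic missingness of covariates may or may not be ignorable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted quantile regression requires the analyst to decide whether a covariate is missing at random, or is missing nonignorably but independently of the outcome given the covariates. We find the price of not deciding. We assume a linear model with continuous sub-Gaussian covariates and an independent sub-Gaussian error. The coefficient of the missing covariate is bounded away from zero, and missingness is logistic given the fully observed variables. Over the union of the two mechanisms, the minimax rate is then $n^{-1/8}$ for the intercept and $n^{-1/4}$ for the slopes. The rates become $n^{-1/6}$ and $n^{-1/3}$ if the missing fraction is kept a small fixed distance from one half. They become $n^{-1/4}$ and $n^{-1/2}$ if the error is kept a small fixed distance from normality. A single estimator attains all these rates. If either the independence of the error or the logistic model is dropped, no consistent estimator exists.

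## 1. Introduction

Linear quantile regression (Koenker and Bassett, 1978) is often applied to surveys in which a covariate is only partly recorded. Let $Y$ be the outcome, $Z$ the covariates that are always recorded, and $X$ the covariates that are recorded only when $\delta=1$. Put $V=(X^T,Z^T)^T\in\mathbb R^d$ and $W=(1,V^T)^T$. For a fixed $\tau\in(0,1)$, the model is
$$Q_\tau(Y|X,Z)=\beta_0^*+X^T\beta_1^*+Z^T\beta_2^*=W^T\beta^*.\tag{1}$$
We observe $n$ independent copies of $(\delta,\delta X,Z,Y)$. The usual estimators minimize
$$\sum_{i=1}^n\hat\omega_i\,\rho_\tau(Y_i-W_i^T\beta),\qquad \rho_\tau(u)=u\{\tau-I(u<0)\},\tag{2}$$
with nonnegative weights that vanish on incomplete records.

The correct weights depend on the mechanism. Two standard assumptions are
$$\text{MAR: }\ X\perp\delta\,|\,Y,Z,\qquad\qquad \text{NMAR: }\ Y\perp\delta\,|\,X,Z.\tag{3}$$
Throughout, NMAR means this particular nonignorable mechanism.

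Under MAR, Sherwood et al. (2013) used inverse probability weighting (IPW), and Liu and Yuan (2016) used empirical likelihood weights. Under NMAR, complete-case analysis (CCA) is consistent (Little and Zhang, 2011). Bartlett et al. (2014), Xie and Zhang (2017) and Che et al. (2020) made it more efficient by modelling $P(\delta=1|Y,Z)$. Yuan and Dong (2017) did so for model (1) with their empirical likelihood weighted (ELW) estimator. Both families of methods typically fit the same logistic model,
$$P(\delta=1|Y,Z)=\pi(Y,Z,\gamma^*)=H(\gamma_0^*+\gamma_Y^*Y+Z^T\gamma_Z^*),\qquad H(x)=(1+e^{-x})^{-1}.\tag{4}$$

Yuan and Dong motivate their estimator by the bias of the MAR methods under NMAR. Conversely, CCA and ELW are generally biased under MAR; see White and Carlin (2010) for this dilemma in mean regression. It is therefore natural to ask how far their method can be extended so that it is valid under both assumptions in (3).

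We answer this question in three steps. Under (1) and (4) alone, no estimator is consistent for both mechanisms. For location-shift models satisfying conditions C1–C5 below, which cover the simulation design of Yuan and Dong, there is an estimator that is root-$n$ consistent at every fixed law. Uniformly over these models, however, the best rate is
$$r_n=\min\{n^{-1/8},\ (n\kappa^2)^{-1/6},\ (n\nu^2)^{-1/4}\}\tag{5}$$
for the intercept and $r_n^2$ for the slopes. Here $\kappa$ and $\nu$ are small nonnegative lower bounds on $|P(\delta=1)-1/2|$ and on the non-normality of the error.

Several earlier ideas are related. Molenberghs et al. (2008) showed that every nonignorable law has an MAR counterpart with the same observed distribution. Our lower bound measures how close this counterpart can be to a location-shift model. D'Haultfœuille (2010) studied identification and testability under conditional independence assumptions of the NMAR type. Zhang et al. (2016) studied identifiability of additive-noise models under selection on the outcome. Dependence between residuals and covariates was used to check a linear model by Sen and Sen (2014), and to choose between causal models by Mooij et al. (2016).

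The closest work on rates concerns parametric models with singular information. Lee and Chesher (1986) and Rotnitzky et al. (2000) treated such models, including selection models. Hallin and Ley (2014) found the exponents $1/4$, $1/6$ and $1/8$ for the skewness parameter of skew-symmetric families with a given kernel. Similar exponents arise from moment matching in normal mixtures (Wu and Yang, 2020). In our problem the laws of the error and the covariates are unknown, and either mechanism alone permits uniform root-$n$ estimation. We know of no earlier minimax result for their union.

Section 2 defines the estimator and states the main theorems. Section 3 examines the simulation design of Yuan and Dong, and Section 4 concludes. All proofs are in the Appendix.

## 2. Estimation when the mechanism is unknown

Define the weights $\omega_N=\delta$ and $\omega_M=\delta/\pi(Y,Z,\gamma^*)$. For $j\in\{N,M\}$, let $R_j$ be the law of $(V,Y)$ under the probability $\omega_j\,dP/E\omega_j$. Let $\hat R_j$ be its empirical version, with $\gamma^*$ replaced by the logistic maximum likelihood estimator $\hat\gamma$. Using these empirical weights in (2) gives $\hat\beta_C$ and $\hat\beta_{IPW}$, respectively.

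For a law $R$ of $(V,Y)$, put $\theta(R)=\mathrm{Cov}_R(V)^{-1}\mathrm{Cov}_R(V,Y)$ and $\xi=Y-\theta(R)^TV$. We measure the dependence between this residual and the covariates by
$$T(R)=\sup\left\{\left|\mathrm{Cov}_R\big(e^{u^TV},e^{v\xi}\big)\right|:\ u\in\mathbb C^d,\ v\in\mathbb C,\ \|u\|\le1,\ |v|\le2\right\}.$$
Covariances are taken without complex conjugation. The proposed estimator is
$$\hat\beta=\begin{cases}\hat\beta_C,&\text{if }T(\hat R_N)\le T(\hat R_M),\\ \hat\beta_{IPW},&\text{otherwise.}\end{cases}\tag{6}$$
If any ingredient is undefined, we set $\hat\beta=0$.

Write $\varepsilon=Y-W^T\beta^*$, and let $\mu$ and $\sigma^2$ be its mean and variance. Write $\theta=(\beta_1^T,\beta_2^T)^T$ for the slopes. For a constant $K\ge1$, we impose (1) and the following conditions.

- **C1** $\varepsilon$ is independent of $V$ and has a density $f$ with $f\ge1/K$ on $[-1/K,1/K]$.
- **C2** $V$ has a Lebesgue density bounded by $K$, and $E\exp\{(\|V\|^2+\varepsilon^2)/K\}\le K$.
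- **C3** $\|\beta^*\|\le K$ and $\|\beta_1^*\|\ge1/K$.
- **C4** Model (4) holds with $\|\gamma^*\|\le K$.
- **C5** At least one of the two assumptions in (3) holds.

We measure non-normality by
$$D(f)=\sup_{-1\le v\le1}\left|Ee^{iv(\varepsilon-\mu)}-e^{-\sigma^2v^2/2}\right|.$$
Under C2 the characteristic function is entire, so $D(f)=0$ only for normal errors. Let $\mathcal P(\kappa,\nu)$ be the set of laws satisfying C1–C5, $|P(\delta=1)-1/2|\ge\kappa$ and $D(f)\ge\nu$. Define $r_n$ by (5), reading a negative power of zero as $+\infty$.

The first theorem gives the lower bound.

**Theorem 2.1.** *There are positive constants $K_0,\nu_0,c_1,c_2$, depending only on $\tau$ and $d$, with the following property. Let $K\ge K_0$, $0\le\kappa\le1/4$, $0\le\nu\le\nu_0$ and $n\ge1$. Then $\mathcal P(\kappa,\nu)$ contains an NMAR law and an MAR law such that:*

1. *they have the same $\gamma^*$, with $\gamma_Y^*=c_1r_n$, and $\pi(Y,Z,\gamma^*)\ge0.04$ almost surely;*
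2. *the laws of the two observed samples are within total variation distance $1/3$;*
3. *their intercepts differ by at least $2c_2r_n$, and each slope differs by at least $2c_2r_n^2$.*

*Consequently, for every estimator $\tilde\beta$ and every $k=1,\dots,d$,*
$$\sup_{P\in\mathcal P(\kappa,\nu)}P(|\tilde\beta_0-\beta_0^*|\ge c_2r_n)\ge\frac13,\qquad \sup_{P\in\mathcal P(\kappa,\nu)}P(|\tilde\theta_k-\theta_k^*|\ge c_2r_n^2)\ge\frac13 .$$

The estimator (6) attains these rates without knowledge of $K$, $\kappa$ or $\nu$.

**Theorem 2.2.** *Fix $K$. Uniformly over $\kappa,\nu\in[0,1]$ and $P\in\mathcal P(\kappa,\nu)$,*
$$\hat\beta_0-\beta_0^*=O_p(r_n),\qquad \hat\theta-\theta^*=O_p(r_n^2).$$
*Along any sequence of such laws with $|\gamma_Y^*|/r_n\to\infty$, rule (6) selects the true mechanism with probability tending to one. At every fixed law satisfying C1–C5, $\hat\beta-\beta^*=O_p(n^{-1/2})$.*

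**Corollary 2.3.** *For fixed $K\ge K_0$, $\kappa\le1/4$ and $\nu\le\nu_0$, the minimax rates in probability over $\mathcal P(\kappa,\nu)$ are as follows.*

| Class | Intercept | Slopes |
|---|---|---|
| $\kappa=0,\ \nu=0$ | $n^{-1/8}$ | $n^{-1/4}$ |
| $\kappa>0,\ \nu=0$ | $n^{-1/6}$ | $n^{-1/3}$ |
| $\nu>0$ | $n^{-1/4}$ | $n^{-1/2}$ |

*The intercept column is also the minimax separation rate, in terms of $|\gamma_Y^*|$, for testing MAR against NMAR.*

At a fixed law with $\gamma_Y^*\ne0$ the selection is consistent. If ELW replaces $\hat\beta_C$ in (6), the result therefore keeps the limit distribution of ELW at such a law under NMAR, and it is consistent under MAR. The uniform rates persist for any nonnegative weights in (2) that satisfy, uniformly over the class,
$$n^{-1}\sum_{i=1}^n|\hat\omega_{ji}-\omega_{ji}|\,\|W_i\|=O_p(n^{-1/2}).\tag{7}$$

The exponents can be understood by expanding $\log H$, since $R_N$ and $R_M$ differ by the factor (4). The linear term tilts the error law, which moves the intercept and preserves independence. The quadratic term moves the slopes, and it preserves independence when the error is normal. The cubic term vanishes where $H=1/2$. In the worst case only the quartic term reveals the mechanism.

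The next theorem shows that neither C1 nor C4 can simply be removed.

**Theorem 2.4.** *Let $X$ be scalar and continuous, with no $Z$. For every $\tau$, each of the following settings contains an MAR law and an NMAR law that satisfy (1), have the same observed distribution, and have different slopes.*

*(a) Model (4) holds and $(X,Y)$ is bounded, but $\varepsilon$ need not be independent of $X$.*

*(b) $(X,Y)$ is bivariate normal, but (4) is not imposed.*

## 3. The simulation design of Yuan and Dong

Yuan and Dong follow a design of Bartlett et al. (2014). In it $P(\delta=1)=1/2$ and
$$(X,Z,Y)^T\,|\,\delta\sim N\big((\delta,0,\delta/3)^T,\Psi\big),$$
where $\Psi$ has unit variances and correlations $1/2$. NMAR holds, and (4) holds with $(\gamma_0^*,\gamma_Y^*,\gamma_Z^*)=(-2/27,4/9,-2/9)$. The median regression coefficients are $(0,1/3,1/3)$.

The errors are normal and half of the records are incomplete, so the design has both features of the worst case. An exact calculation shows the consequence.

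**Theorem 3.1.** *There is an MAR law with jointly normal $(X,Z,Y)$, the same $\gamma^*$, and median regression coefficients $(-29/183,\,21/61,\,20/61)$, with the following property. The total variation distance between its observed sample and that of the design above is below $0.005$ for $n=300$, and below $0.29$ for every $n\le10^6$.*

The two coefficient vectors differ by about $(-0.158,\,0.011,\,-0.005)$. For $\tau=0.5$ and $n=300$, Yuan and Dong report an IPW bias of about $(-0.165,\,0.014,\,-0.007)$. The biased estimator is thus nearly centred on the coefficients of a normal MAR model that the data cannot distinguish from the simulated one. Even with a million records, every estimator misses the intercept by at least $0.079$ with probability above $1/3$ under one of the two laws.

## 4. Conclusions

In the model of Yuan and Dong, validity under NMAR cannot be extended to validity under both mechanisms. Under C1–C5 it can, and (5) gives the exact uniform cost.

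The lower bound applies to every larger model. We have not determined the rates when the covariates are discrete, when $\beta_1^*$ may vanish, or when all conditional quantiles are linear but not parallel.

## 5. Appendix

We first fix notation and prove four lemmas. The letters $c,C$ denote positive constants that depend only on $K,\tau,d$ and may change from line to line. All $O$ and $O_p$ terms are uniform over the class. The symbol $\mathcal E$ denotes any variable of the form $C\exp\{C(\|V\|+|\varepsilon|)\}$.

Fix $P\in\mathcal P(\kappa,\nu)$ and a mechanism that it satisfies. Let $R$ be the law among $R_N,R_M$ that belongs to this mechanism, and let $R'$ be the other one. Under NMAR, $\varepsilon$ is independent of $(V,\delta)$. Under MAR, $R_M$ is the population law. In both cases, under $R$, the error has density $f$ and is independent of $V$. Hence $T(R)=0$. Conditions C2–C4 give $P(\delta=1)\ge c$, so $R$ is at most $C$ times the population law.

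The argument of $H$ in (4) equals $a+b^TV+t\varepsilon$, where
$$t=\gamma_Y^*,\qquad a=\gamma_0^*+t\beta_0^*,\qquad b=\big(t\beta_1^{*T},\,(t\beta_2^*+\gamma_Z^*)^T\big)^T .$$
Put $s=\|b\|$. Then $|a|+s\le C$, and C3 gives $|t|\le Ks$. Moreover,
$$dR'\propto h(a+b^TV+t\varepsilon)\,dR,$$
where $h=H$ under MAR and $h=1/H$ under NMAR.

Let $\ell=\log h$, so that $\ell'=\pm(1-H)$. Every derivative of $\ell$ of positive order is bounded, and $|\ell'|,|\ell''|\le1$. Direct differentiation also gives
$$|\ell''(a)|\ge c,\qquad |\ell'''(a)|\ge c|a|,\qquad |\ell''''(0)|=\tfrac18,\qquad |\ell'''(x)|\le C|x|\ \text{ for all }x.\tag{8}$$

Define a product law by $d\bar R\propto h(a+b^TV)h(a+t\varepsilon)\,dR$. Then $dR'\propto e^Jd\bar R$, where
$$J=\int_0^{b^TV}\!\!\int_0^{t\varepsilon}\ell''(a+x+y)\,dy\,dx,\qquad |J|\le\min\big(s\|V\|\,|t\varepsilon|,\ 2|t\varepsilon|\big).\tag{9}$$
Primes and bars indicate moments under $R'$ and $\bar R$. The density ratios among $R,R',\bar R$ lie between $1/\mathcal E$ and $\mathcal E$. Hence every $\mathcal E$ has bounded expectation under each of them.

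For a polynomial $\Pi$ of degree at most three, let $\|\Pi\|$ be the Euclidean norm of its coefficients. Under each of $P,R,R',\bar R$,
$$E\,\Pi(V)^2\ge c\|\Pi\|^2.\tag{10}$$
To see this, note that $V$ lies in a fixed ball with probability at least $1/2$, and its density is bounded on that ball. The Lebesgue measure of the part of the ball where $|\Pi|\le x$ tends to zero as $x\downarrow0$. By compactness, this is uniform over $\|\Pi\|=1$, which proves (10).

**Lemma 5.1.** *For $P\in\mathcal P(\kappa,\nu)$, we have $T(R')\ge c|t|s(\nu+\kappa s+s^2)$.*

***The proof of Lemma 5.1.*** We may assume $t\ne0$. Write $T=T(R')$ and $S=b^TV/s$. The least squares residual under $R'$ is $\beta_0^*+\varepsilon-\Delta^TV$, where $\Delta=\mathrm{Cov}'(V)^{-1}\mathrm{Cov}'(V,\varepsilon)$. Removing $\beta_0^*$ changes $T$ by a factor between $c$ and $C$, so we work with $\xi=\varepsilon-\Delta^TV$. For $\|u\|\le1$ and $|v|\le2$, Cauchy's estimates give
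$$|\mathrm{Cov}'(\Pi(V),\xi)|+|\mathrm{Cov}'(\Pi(V),e^{v\xi})|\le C\|\Pi\|T,\qquad |\mathrm{Cov}'(e^{u^TV},\xi)|\le CT.\tag{11}$$

With $\varepsilon\sim f$, define
$$G(x,t)=\frac{E\{(\varepsilon-\mu)h(a+x+t\varepsilon)\}}{E\,h(a+x+t\varepsilon)},\qquad m(x)=\int_0^1(\partial_tG)(x,ut)\,du .$$
We have $|h^{(k)}|\le C_kh$ and $e^{-|y|}\le h(x+y)/h(x)\le e^{|y|}$. Hence each partial derivative of $G$ is bounded, uniformly over $x\in\mathbb R$ and $|t|\le K$. Also $G(x,0)=0$ and $\partial_tG(x,0)=\sigma^2\ell'(a+x)$, where $\sigma^2\ge c$ by C1. Therefore $G(x,t)=t\,m(x)$ and
$$m^{(k)}(x)=\sigma^2\ell^{(k+1)}(a+x)+O(|t|),\qquad 0\le k\le4.\tag{12}$$

Let $\tilde m(V)$ be $m(b^TV)$ minus its $L_2(R')$ projection on the affine functions of $V$. Since $E'(\varepsilon|V)=\mu+t\,m(b^TV)$,
$$\mathrm{Cov}'(\phi(V),\xi)=t\,E'\{\phi(V)\tilde m(V)\}\tag{13}$$
for every square integrable $\phi$. Let $s_0$ be a sufficiently small constant.

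*Step 1: if $s\le s_0$, then $T\ge c\eta$, where $\eta=|t|s^2(|a|+s)$.*

Taylor's formula gives $\tilde m=\Pi+O(s^4\|V\|^4)$, where $\Pi$ is an affine function plus $m''(0)s^2S^2/2+m'''(0)s^3S^3/6$. Thus
$$\|\Pi\|\ge cs^2\{|m''(0)|+s|m'''(0)|\}.$$
By (8) and (12), $|m''(0)|\ge c|a|-Cs$. If $|a|$ exceeds a suitable constant multiple of $s$, this is at least $c(|a|+s)$. Otherwise $|a|\le Cs$, and $|m'''(0)|\ge\sigma^2/8-Cs\ge c$. In both cases $\|\Pi\|\ge cs^2(|a|+s)$.

Take $\phi=\Pi$ in (13) and use (10) and (11). This gives
$$|t|\big(c\|\Pi\|^2-Cs^4\|\Pi\|\big)\le C\|\Pi\|T .$$
The claim follows when $s_0$ is small.

*Step 2: if $s\le s_0$, then $T\ge c|t|sD(f)$.*

Put $\zeta=\ell''(a)st$. Then $\zeta^2\le C\eta$ and $\eta\le C|\zeta|$. By (8), $|\ell''(a+x)-\ell''(a)|\le C|x|(|a|+|x|)$. Hence (9) gives
$$e^J=1+\zeta S\varepsilon+O(\eta\mathcal E).$$
Let $\phi(V)$ and $\chi(\varepsilon)$ be bounded in modulus by $\mathcal E$. Centring them under the product law $\bar R$, we obtain
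$$\mathrm{Cov}'(\phi,\chi)=\zeta\,\overline{\mathrm{Cov}}(\phi,S)\,\overline{\mathrm{Cov}}(\varepsilon,\chi)+O(\eta).\tag{14}$$

Since $\mathrm{Cov}'(V)=\overline{\mathrm{Cov}}(V)+O(|\zeta|)$, it follows that $\Delta=\zeta\bar\sigma^2b/s+O(\eta)$. Thus, for complex $|v|\le2$,
$$e^{v\xi}=e^{v\varepsilon}(1-v\zeta\bar\sigma^2S)+O(\eta\mathcal E).$$
Apply (14) to the first term. In the second term, replace $R'$ by $\bar R$ at a cost of $O(\zeta^2)$. The result is
$$\mathrm{Cov}'(S,e^{v\xi})=\zeta\,\overline{\mathrm{Var}}(S)\,\bar E\{(\varepsilon-\bar\mu-\bar\sigma^2v)e^{v\varepsilon}\}+O(\eta).$$
The last expectation is the defect in Stein's identity for the normal law. By (8), (10), (11) and Step 1, it is $O(B)$, where $B=T/(|t|s)$.

We now pass from $\bar R$ back to $f$. We have
$$h(a+t\varepsilon)/h(a)=e^{t\ell'(a)\varepsilon}+O(t^2\mathcal E),$$
and $t^2\le K^2s^2\le CB$ by Step 1. Put $\Lambda(z)=Ee^{z\varepsilon}$ and $z=v+t\ell'(a)$. Since $|t\ell'(a)|\le1$ for small $s_0$, there are numbers $A_0,A_1$ such that
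$$\Lambda'(z)-(A_0+A_1z)\Lambda(z)=O(B)\qquad\text{for all complex }|z|\le1 .$$
The value at zero gives $A_0=\mu+O(B)$. Cauchy's estimate for the derivative at zero then gives $A_1=\sigma^2+O(B)$. Hence the derivative of $\Lambda(z)e^{-\mu z-\sigma^2z^2/2}$ is $O(B)$ on the unit disc. Integrating along the imaginary axis gives $D(f)\le CB$.

*Step 3: if $s\ge s_0$, then $T\ge c|t|$.*

Suppose that $T/|t|\to0$ along a sequence of laws with $s\ge s_0$. Pass to a subsequence on which $h$ is fixed, $(a,b,t)$ converges, and the $R$-laws of $V$ and $\varepsilon$ converge weakly. By C2, every $\mathcal E$ is uniformly integrable. In the limit $b\ne0$, $V$ has a density, and $\varepsilon$ has positive variance. The limiting $t$ may be zero, in which case $m=\sigma^2\ell'(a+\cdot)$.

The functions $m$ are uniformly bounded and uniformly Lipschitz, and they converge pointwise. Their affine projections converge by (10). Thus (11) and (13) show that in the limit
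$$E'\{e^{u^TV}\tilde m(V)\}=0\qquad\text{for }\|u\|\le1 .$$
By uniqueness of Laplace transforms, $\tilde m(V)=0$ almost surely. So $v\mapsto m(b^Tv)$ agrees with an affine function on a set of positive Lebesgue measure.

The function $m$ is real analytic, because $h$ is holomorphic with $|h(x+iy)|\le Ch(x)$ for $|y|\le1$. Hence $m$ is affine on $\mathbb R$, and it is constant because it is bounded. Since $h\to1$ and $\ell'\to0$ at $+\infty$, this constant is zero.

However, $m(0)\ne0$. For $t=0$ this holds because $\ell'$ has no zeros. For $t\ne0$ it holds because $\varepsilon$ has nonzero covariance with a strictly monotone function of itself. This contradiction proves Step 3.

Finally, $\kappa\le|E\,H(a+b^TV+t\varepsilon)-1/2|\le C(|a|+s)$. So Steps 1 and 2 prove the lemma for $s\le s_0$. Step 3 proves it for $s\ge s_0$, since $s$, $\kappa$ and $\nu$ are bounded. ∎

**Lemma 5.2.** *Under C1–C5, the CCA and IPW weights satisfy (7), and $T(\hat R_j)=T(R_j)+O_p(n^{-1/2})$ for $j=N,M$.*

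***The proof of Lemma 5.2.*** Let $L=(1,Y,Z^T)^T$. By C1 and (10), $E(LL^T)\ge cI$. By C2, this remains true after truncation to $\|L\|\le C$. Hence, with probability tending to one, the concave logistic log-likelihood has Hessian at most $-cnI$ on the unit ball around $\gamma^*$. Its gradient at $\gamma^*$ is $O_p(n^{1/2})$, so $\hat\gamma-\gamma^*=O_p(n^{-1/2})$. On that ball,
$$|\hat\omega_{Mi}-\omega_{Mi}|\le\|\hat\gamma-\gamma^*\|\,\mathcal E_i,\tag{15}$$
which gives (7).

Put $U=(V^T,Y)^T$ and fix $A>0$. For each multi-index $\alpha$, we have $(2A)^{|\alpha|}|U^\alpha|/\alpha!\le e^{2A\|U\|_1}$. Expanding the exponential and bounding each term in $L_2$ gives, for complex $z$,
$$E\sup_{\|z\|_\infty\le A}\Big|\frac1n\sum_{i=1}^n\omega_{ji}e^{z^TU_i}-E\,\omega_je^{z^TU}\Big|\le n^{-1/2}\sum_\alpha2^{-|\alpha|}\big\|\omega_je^{2A\|U\|_1}\big\|_{L_2(P)}=O(n^{-1/2}).$$
Together with (15) and $E\omega_j\ge c$, this shows that the moment generating functions of $\hat R_j$ and $R_j$ differ by $O_p(n^{-1/2})$, uniformly on bounded complex sets. The same bound follows for their first two moments and, by (10), for their least squares slopes.

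For a law with moment generating function $\Lambda$ and least squares slope $\theta$, the covariance that defines $T$ equals
$$\Lambda(u-v\theta,v)-\Lambda(u,0)\Lambda(-v\theta,v).$$
The population functions $\Lambda$ are uniformly bounded and Lipschitz on bounded sets, so the lemma follows. ∎

**Lemma 5.3.** *Assume C1–C5 and (7). The minimizer of (2) for the true mechanism has error $O_p(n^{-1/2})$. There is a constant $t_0>0$ such that, for $|t|\le t_0$, the other minimizer has intercept error $O_p(|t|+n^{-1/2})$ and slope error $O_p(|t|s+n^{-1/2})$.*

***The proof of Lemma 5.3.*** We prove the second assertion. Let $\omega$ be the weight that defines $R'$, and let $q$ be the $\tau$-quantile of $\varepsilon$ under $\bar R$. This law of $\varepsilon$ is within $C|t|$ of $f$ in total variation. By C1, $|q|\le C|t|\le1/(2K)$ for small $t_0$.

Put $\Phi(u)=E'\{\rho_\tau(\varepsilon-q-W^Tu)-\rho_\tau(\varepsilon-q)\}$. By the identity of Knight (1998),
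$$\Phi(u)=u^TE'[W\{I(\varepsilon<q)-\tau\}]+E'\int_0^{W^Tu}\{I(\varepsilon\le q+y)-I(\varepsilon\le q)\}\,dy .$$
The first expectation vanishes under $\bar R$, so it is $O(|t|s)$ by (9).

The integral in the second term is nonnegative. Under $R'$, the conditional density of $\varepsilon$ given $V$ is at least $c$ on $[-1/K,1/K]$. Restricting to $\|W\|\le C$ and using (10), we obtain a constant $u_0>0$ such that
$$\Phi(u)\ge c\|u\|^2-C|t|s\|u\|\qquad\text{for }\|u\|\le u_0 .$$

The variable $\omega\{\rho_\tau(\varepsilon-q-W^Tu)-\rho_\tau(\varepsilon-q)\}$ is a 1-Lipschitz function of $\omega W^Tu$ that vanishes at zero. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). They bound the expected supremum, over $\|u\|\le r$, of the absolute value of its centred sample mean by $4r(E\omega^2\|W\|^2/n)^{1/2}$. By (7), estimating the weights adds at most $rO_p(n^{-1/2})$.

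Take $r=C_0|t|s+An^{-1/2}$ with $C_0$ a large constant. For small $t_0$ and large $n$, we have $r\le u_0$. Consider the sphere of radius $r$ centred at $\beta^*+(q,0,\dots,0)^T$. For large $A$, with probability arbitrarily close to one, the criterion (2) is larger everywhere on this sphere than at its centre. By convexity, every minimizer then lies inside the sphere.

The first assertion follows from the same argument with $R$ in place of $R'$, $q=0$ and $r=An^{-1/2}$. In that case the linear term is zero. ∎

The last lemma constructs NMAR laws that satisfy (4) exactly, without requiring normal errors.

**Lemma 5.4.** *Let $f$ be a density with all exponential moments finite, and let $a,t\in\mathbb R$. Let $P_N$ be the law of $(\delta,X,Y)$ with density proportional to*
$$f(x)f(y-x)\exp\{\delta(a+tx)-(1-\delta)tx\}.$$
*Then $Y-X$ has density $f$ and is independent of $(\delta,X)$, and $P_N(\delta=1|Y)=H(a+tY)$. Let $P^*$ be the MAR law with $P^*(\delta=1|X,Y)=H(a+tY)$ under which $(X,Y)$ has density proportional to*
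$$f(x)f(y-x)e^{tx}/H(a+ty).\tag{16}$$
*Then $P_N$ and $P^*$ have the same observed distribution.*

***The proof of Lemma 5.4.*** The independence follows from the factorization. The substitution $x\mapsto y-x$ gives
$$\int f(x)f(y-x)e^{-tx}dx=e^{-ty}\int f(x)f(y-x)e^{tx}dx .$$
So the odds of $\delta=1$ given $Y=y$ are $e^{a+ty}$.

Dividing the complete-case subdensity of $P_N$ by $H(a+ty)$ gives the normalized density (16), and this has the same $Y$-margin as $P_N$. The complete-case subdensity and the $Y$-margin together determine the observed distribution. ∎

***The proof of Theorem 2.1.*** In this proof the constants do not depend on $K$. Put $\psi(r)=r^2(\nu+\kappa r+r^2)$. The ratio $\psi(r)/r^2$ is increasing, and (5) gives
$$n^{-1/2}\le\psi(r_n)\le3n^{-1/2}.\tag{17}$$

First let $d=1$. Set
$$t=c_1r_n,\quad p=\tfrac12+\kappa+t=H(a),\quad \alpha=100(\nu+t^2),\quad u=(1-p)t,\quad w=p(1-p)t^2 .$$
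Since $r_n\le1$, choosing $c_1$ and $\nu_0$ small makes $t,\alpha,u,w$ uniformly small and gives $p\le7/8$. Define the densities
$$f_{\alpha,u,w}(x)\propto\exp\{-(1-w)x^2/2-ux+\alpha\cos x\}.$$
Let $P_N$ and $P^*$ be given by Lemma 5.4 with $f=f_{\alpha,0,0}$. Since this density is symmetric, $P_N(\delta=1)=p$.

*The MAR law.* Write $z=y-x$. By (8) and $|a|\le C(\kappa+t)$,
$$\log\{H(a+ty)/p\}=uy-wy^2/2+O\{(\kappa t^3+t^4)(1+y^4)\}.$$
So (16) is proportional to $e^{\Gamma^*}$, where
$$\Gamma^*=-\frac{x^2+z^2}{2}+\frac{wy^2}{2}+tx-uy+\alpha\cos x+\alpha\cos z+O\{(\kappa t^3+t^4)(1+y^4)\}.$$
Put $\Delta=w/(1-w)$. Define $\Gamma$ by deleting the remainder from $\Gamma^*$ and replacing $\cos z$ by $\cos(z-\Delta x)$. Completing the square shows that $e^\Gamma$ is a function of $x$ times $f_{\alpha,u,w}(z-\Delta x)$.

Let $P_M$ give $(X,Y)$ the density proportional to $e^\Gamma$, with $P_M(\delta=1|X,Y)=H(a+tY)$. This is an MAR location-shift law with slope $1+\Delta$, and $\Delta\ge ct^2$.

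*The distance.* We have $|\Gamma^*-\Gamma|\le C\psi(t)(1+x^4+y^4)$. Both $e^{\Gamma^*}$ and $e^\Gamma$ are at most $Ce^{-(x^2+z^2)/4}$, and both have integral at least $c$. For $\Gamma^*$ this follows from $|\log\{H(a+ty)/p\}|\le t|y|$. The mean value theorem therefore gives
$$\|e^{\Gamma^*/2}-e^{\Gamma/2}\|_{L_2}\le C\psi(t).$$
The same bound holds after normalization, so the Hellinger distance between $P^*$ and $P_M$ is at most $C\psi(t)$.

Passing to observed data cannot increase this distance, and its square is subadditive over independent observations. By Lemma 5.4 and (17), the observed samples from $P_N$ and $P_M$ are within total variation distance $Cn^{1/2}\psi(t)\le Cc_1^2$. This is below $1/4$ for small $c_1$.

*The intercepts.* The $\tau$-quantile of $f_{\alpha,u,w}$ is a smooth function of $(\alpha,u,w)$ near the origin, and its $u$-derivative at the origin is $-1$. The intercepts therefore differ by at least $u/2-Cw\ge ct$.

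*Membership in the class.* Conditions C1–C5 hold for both laws when $K_0$ is large. Also $P_M(\delta=1)\ge p-C\psi(t)\ge1/2+\kappa+t/2$.

For non-normality, consider $E\cos(\varepsilon-\mu)-e^{-\sigma^2/2}$ under $f_{\alpha,u,w}$. This is smooth in $(\alpha,u,w)$ and vanishes when $\alpha=0$. With $U$ standard normal, its $\alpha$-derivative at the origin is
$$\mathrm{Var}(\cos U)+\tfrac12e^{-1/2}\mathrm{Cov}(U^2,\cos U)=\tfrac12(1-3e^{-1}+e^{-2})>0.015 .$$
Hence both error densities have $D\ge\alpha/100=\nu+t^2$.

*Positivity.* Truncate $f$ in the construction of $P_N$ to $[-1/t,1/t]$. Do the same to the independent variables $X$ and $Y-(1+\Delta)X$ under $P_M$. The mechanisms, the slopes, the independence and (4) are preserved. Now $|tY|\le3$ and $a\ge0$, so $\pi\ge H(-3)>0.04$.

Truncation changes the Hellinger distance, the quantiles, $D$ and $P(\delta=1)$ by $O(e^{-c/t^2})=o(t^4)$. The margins obtained above absorb these changes.

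*General $d$.* Take $V_2,\dots,V_d$ standard normal and independent of each other and of everything else. Let $V_1=X+V_2+\dots+V_d$ be the first missing coordinate. The mechanisms and (4) are preserved, and the new observed data are a fixed randomization of the old. Each slope is $\pm1$ under $P_N$ and $\pm(1+\Delta)$, with the same sign, under $P_M$.

This proves assertions 1–3. Any test between the two laws has error probabilities summing to at least $2/3$. Applying this to the test that picks the parameter value nearer to the estimate gives the stated bounds. ∎

***The proof of Theorem 2.2.*** By Lemma 5.2, for large $A$, both sampling errors $|T(\hat R_j)-T(R_j)|$ are at most $An^{-1/2}$ with probability arbitrarily close to one. Recall that $T(R)=0$.

If $T(R')>2An^{-1/2}$, then on this event (6) selects the true mechanism. Lemma 5.3 gives an error of $O_p(n^{-1/2})$, and $n^{-1/2}\le r_n^2\le r_n$.

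Suppose instead that $T(R')\le2An^{-1/2}$. Put $x=(|t|s)^{1/2}$, so that $x\le K^{1/2}s$ and $|t|\le K^{1/2}x$. Lemma 5.1 and (17) give $\psi(x)\le CA\,\psi(r_n)$. Since $\psi(r)/r^2$ is increasing,
$$|t|s\le CA\,r_n^2,\qquad |t|\le CA^{1/2}r_n .\tag{18}$$
For large $n$ we then have $|t|\le t_0$. By Lemma 5.3, both candidates in (6) attain the stated rates. This proves the uniform bounds.

If $|t|/r_n\to\infty$, then (18) eventually fails for every fixed $A$, so the selection is consistent. The true mechanism is unique when $t\ne0$, because $T(R')>0$. This covers every fixed law with $t\ne0$. If $t=0$, Lemma 5.3 shows that both candidates are root-$n$ consistent. ∎

Corollary 2.3 follows directly from Theorems 2.1 and 2.2.

***The proof of Theorem 2.4.*** (a) Apply Lemma 5.4 with $a=0$, $t=1$ and a positive density $f$ on $[-1,1]$, to be chosen. The law $P_N$ has slope $1$. Under $P^*$, the density of $(X,Y-X)$ at $(x,z)$ is proportional to $f(x)f(z)(e^x+e^{-z})$. Put
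$$A(y)=\int\{I(z\le y)-\tau\}f(z)\,dz,\qquad B(y)=\int\{I(z\le y)-\tau\}e^{-z}f(z)\,dz .$$
Then $Q_\tau(Y|X)=3X/2$ under $P^*$ provided that
$$e^{2y}A(y)+B(y)=0\qquad\text{for }|y|\le1/2 .\tag{19}$$
This equation is homogeneous in $f$, so we may normalize $f$ afterwards.

On $[-1/2,1/2]$, let $k(y)=\exp\{-2\int_{-1/2}^yH(3z)\,dz\}$ and $f=-k'>0$. Then $(e^{2y}k)'=e^{-y}f$. It suffices to arrange $A(-1/2)=-1$ and $B(-1/2)=e^{-1}$, for then $A=-k$ and $B=e^{2y}k$ on the whole interval.

Let $f$ be constant on $[-1,-1/2)$ with mass $l/(1-\tau)$, and constant on $(1/2,1]$ with mass $r/\tau$. Let $k_L>k_R>0$ be the averages of $e^{-z}$ over these two intervals. Let $m_0<1$ and $m_1$ be the integrals of $f$ and $e^{-z}f$ over $[-1/2,1/2]$. The two requirements become
$$r=l+1-\tau m_0,\qquad (k_L-k_R)\,l=e^{-1}+\tau m_1+k_R(1-\tau m_0).$$
Their solution has $l,r>0$, so (19) holds.

(b) For the MAR law, take $X\sim N(0,1)$, $Y|X\sim N(X,1)$ and $P(\delta=1|X,Y)=\frac12e^{-Y^2/2}$. For the NMAR law, take $X\sim N(0,6)$, $Y|X\sim N(X/2,1/2)$ and $P(\delta=1|X,Y)=\frac{\sqrt3}{2}e^{-2X^2/3}$.

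Under both laws $Y\sim N(0,2)$, and the complete-case subdensity is $\frac12\varphi(0)^2e^{-x^2+xy-y^2}$, where $\varphi$ is the standard normal density. The observed distributions agree, while the slopes are $1$ and $1/2$. ∎

***The proof of Theorem 3.1.*** Put $g=(0,-2/9,4/9)^T$ and
$$v_0=\Psi g/2=(1/18,0,1/6)^T,\qquad \mu_0=(1,0,1/3)^T-v_0 .$$
As in Lemma 5.4, dividing the complete-case subdensity by $\pi$ gives an MAR law with the same observed distribution as the design. Its law of $(X,Z,Y)$ is the equal mixture of $N(\mu_0+v_0,\Psi)$ and $N(\mu_0-v_0,\Psi)$.

Replace this mixture by $N(\mu_0,\Psi+v_0v_0^T)$, keeping the MAR mechanism. The normal equations are
$$\tfrac{325}{324}\beta_1+\tfrac12\beta_2=\tfrac{55}{108},\qquad \tfrac12\beta_1+\beta_2=\tfrac12 .$$
They give $\beta_1=21/61$, $\beta_2=20/61$ and $\beta_0=1/6-(17/18)\beta_1=-29/183$.

Since $v_0^T\Psi^{-1}v_0=1/27$, an affine change of variables reduces the comparison to one dimension. There we compare the equal mixture of $N(\pm27^{-1/2},1)$ with $N(0,28/27)$. Gaussian integration shows that the chi-square divergence of the mixture from the normal law satisfies
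$$1+\chi^2=\frac{14}{\sqrt{783}}\big(e^{1/29}+e^{-1/27}\big)<1+2.8\times10^{-7}.$$
The total variation distance between the observed samples is at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}$. Substituting $n=300$ and $n=10^6$ gives the two bounds. ∎

## Reference

Bartlett, J.W., Carpenter, J.R., Tilling, K., Vansteelandt, S. 2014. Improving upon the efficiency of complete case analysis when covariates are MNAR. *Biostatistics* 15: 719–730.

Che, M., Han, P., Lawless, J.F. 2020. Improving estimation efficiency for regression with MNAR covariates. *Biometrics* 76: 270–280.

D'Haultfœuille, X. 2010. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154: 1–15.

Hallin, M., Ley, C. 2014. Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. *Bernoulli* 20: 1432–1453.

Knight, K. 1998. Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26: 755–770.

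Koenker, R., Bassett, G. 1978. Regression quantiles. *Econometrica* 46: 33–50.

Ledoux, M., Talagrand, M. 1991. *Probability in Banach Spaces*. Springer, Berlin.

Lee, L.F., Chesher, A. 1986. Specification testing when score test statistics are identically zero. *Journal of Econometrics* 31: 121–149.

Little, R.J., Zhang, N. 2011. Subsample ignorable likelihood for regression analysis with missing data. *Journal of the Royal Statistical Society C* 60: 591–605.

Liu, T., Yuan, X. 2016. Weighted quantile regression with missing covariates using empirical likelihood. *Statistics* 50: 89–113.

Molenberghs, G., Beunckens, C., Sotto, C., Kenward, M.G. 2008. Every missingness not at random model has a missingness at random counterpart with equal fit. *Journal of the Royal Statistical Society B* 70: 371–388.

Mooij, J.M., Peters, J., Janzing, D., Zscheischler, J., Schölkopf, B. 2016. Distinguishing cause from effect using observational data: methods and benchmarks. *Journal of Machine Learning Research* 17(32): 1–102.

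Rotnitzky, A., Cox, D.R., Bottai, M., Robins, J. 2000. Likelihood-based inference with singular information matrix. *Bernoulli* 6: 243–284.

Sen, A., Sen, B. 2014. Testing independence and goodness-of-fit in linear models. *Biometrika* 101: 927–942.

Sherwood, B., Wang, L., Zhou, X.H. 2013. Weighted quantile regression for analyzing health care cost data with missing covariates. *Statistics in Medicine* 32: 4967–4979.

White, I.R., Carlin, J.B. 2010. Bias and efficiency of multiple imputation compared with complete-case analysis for missing covariate values. *Statistics in Medicine* 29: 2920–2931.

Wu, Y., Yang, P. 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48: 1981–2007.

Xie, Y., Zhang, B. 2017. Empirical likelihood in nonignorable covariate-missing data problems. *International Journal of Biostatistics* 13: 20160053.

Yuan, X., Dong, X. 2017. Weighted empirical likelihood for quantile regression with nonignorable missing covariates. arXiv:1703.01866.

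Zhang, K., Zhang, J., Huang, B., Schölkopf, B., Glymour, C. 2016. On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence*.
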